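# Optimal Inference in Recurrent Harmoniums without a Filtering Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

The recurrent exponential-family harmonium (rEFH) is trained as a density estimator for two things jointly: the current observation, and its own summary of the previous input. Makin, Dichter, and Sabes (2016) proved that, under an identifiability condition, a perfectly trained rEFH is an optimal filter. Their proof takes an information-retention theorem for static data and carries it through the Bayes filter by induction. Here we give a shorter, self-contained proof that needs neither ingredient. Once the whole hidden trajectory is held fixed, the likelihood of the observations telescopes to a constant multiple of the likelihood of the last summary. The argument also does without the Markov property of the hidden states and the auxiliary independence assumption of the original theorem, and it yields the posterior over the entire trajectory.

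## 1. Introduction

Our subject is the inference of a hidden dynamical state from a stream of noisy observations. A recurrent network sees each observation once, and must fold it into a summary that it carries forward. The network is an optimal filter if the latest summary gives the same posterior over the current state as all the observations would have given.

If the dynamics are known, one can try to derive such a summary, as in the Kalman filter. Otherwise it has to be learned. The rEFH (Makin et al., 2015) learns it with a static latent-variable model, the exponential-family harmonium (Welling et al., 2004), whose input is the current observation together with the previous hidden-unit means.

Makin et al. (2016, Theorem 2) showed that if this model fits its inputs exactly, and if model and data are identifiable mixtures from a common family, then the network is an optimal filter. Their proof rests on a static theorem of Makin and Sabes (2014). We know of no other proof; later work on these architectures refers back to that paper for the derivation of the rEFH (Abdulsalam and Makin, 2023). Our aim is to prove the theorem directly from its hypotheses, with one identity.

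The ingredients have earlier sources. The use of identifiability to match the components of the data with those of the model is due to Makin and Sabes (2014). Recognizing sufficiency from a factored likelihood is classical (Fisher, 1922; Halmos and Savage, 1949), as is the study of sequentially updated sufficient statistics (Bahadur, 1954). Closest to our argument is the principle that, for conditionally independent observations, locally sufficient statistics are globally sufficient (see Viswanathan, 1993). Xu and Chen (2012) remark that it holds for sensors arranged in tandem. They, and Blocker and Meng (2013), also apply it after conditioning on a latent variable. Our contribution is to see that the rEFH theorem has this form when the latent variable is the whole trajectory, and that the static and temporal parts of the proof then merge into a single calculation. None of these results is assumed below.

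## 2. Theory

We first fix the setting and explain the idea (Section 2.1), then state and prove the theorem (Section 2.2), and lastly draw a consequence for the size of the model (Section 2.3).

### 2.1 Strategy for removing the dynamics

Let $p$ be the distribution of the hidden states $X_t$ and the observations $Y_t$, and write $x_{0:t}=(x_0,\dots,x_t)$. We assume that, for every $t$,

$$
p(x_{0:t},y_{0:t})=p(x_{0:t})\prod_{s=0}^t p(y_s\mid x_s). \tag{1}
$$

Every hidden Markov model has this form. The network's inputs $V_t$ and summaries $R_t$ are

$$
V_t:=[R_{t-1},Y_t],\qquad R_t:=U_t(V_t), \tag{2}
$$

where $R_{-1}$ is a constant.

At each time the network has a model $q(z_t,v_t)$ of its input, with its own latent variable $Z_t$. (The parameters of $q$ are fixed and omitted.) The function $U_t$ is any sufficient statistic for $Z_t$ under $q$, meaning that $q(z_t\mid v_t)=q(z_t\mid r_t)$. In the rEFH it is the vector of hidden-unit means. By Bayes's rule, sufficiency can be written

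$$
q(v_t\mid z_t)=\frac{q(v_t)}{q(r_t)}\,q(r_t\mid z_t). \tag{3}
$$

As in the original theorem, $X_t$ and $Z_t$ take finitely many values. The observations are unrestricted. The formulas can be read with mass functions or with densities, and Appendix B checks that suitable densities always exist.

The idea is to condition on the entire trajectory. The dynamics then play no role, since by (1) the observations become independent. In particular, given $X_{0:t}=x_{0:t}$ and for $s\le t$, the two halves of $V_s$ are independent, because $R_{s-1}$ is a function of $Y_{0:s-1}$, and their distribution depends only on $x_{0:s}$. Identifiability will let us replace $z_s$ in (3) by the trajectory. Equation (3) then becomes a rule for absorbing one observation's likelihood into that of the summary.

### 2.2 Rigorous proof of optimal inference

The following contains Theorem 2 of Makin et al. (2016). Appendix A compares the hypotheses one by one.

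**Theorem 1.** *Assume (1)–(3). For each $s\le t$, let*

$$
p(v_s)=\sum_{x_{0:s}}p(v_s\mid x_{0:s})\,p(x_{0:s}),\qquad
q(v_s)=\sum_{z_s}q(v_s\mid z_s)\,q(z_s)
$$

*be identifiable finite mixtures from a common family. That is, for some $f,\phi,\psi$, which may depend on $s$,*

$$
p(v_s\mid x_{0:s})=f\big(v_s\mid\phi(x_{0:s})\big),\qquad
q(v_s\mid z_s)=f\big(v_s\mid\psi(z_s)\big), \tag{4}
$$

*and a mixture $\sum_c w(c)f(\cdot\mid c)$ determines its weights $w$. If $q(v_s)=p(v_s)$ for all $s\le t$ and all $v_s$, then*

$$
p(x_{0:t}\mid r_t)=p(x_{0:t}\mid y_{0:t}). \tag{5}
$$

*In particular, with $\mathcal I$ the mutual information,*

$$
p(x_t\mid r_t)=p(x_t\mid y_{0:t})
\qquad\text{and}\qquad
\mathcal I(R_t;X_t)=\mathcal I(Y_{0:t};X_t). \tag{6}
$$

**Proof.** Fix observations $y_{0:t}$ that can occur, together with the inputs $v_s$ and summaries $r_s$ they produce. Put $k_s:=q(v_s)/q(r_s)$. This is well defined and positive, because $V_s$ has the same distribution under $q$ as under $p$.

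Let $x=x_{0:t}$ be any trajectory with $p(x)>0$, and let $s\le t$. The two mixtures at time $s$ are equal, so their weights are equal. The parameter $\phi(x_{0:s})$ has positive weight under $p$, so it equals $\psi(z)$ for some value $z$ of $Z_s$ with $q(z)>0$. By (4), the input $V_s$, and hence also $R_s=U_s(V_s)$, has the same distribution under $p(\cdot\mid x)$ as under $q(\cdot\mid z)$. Therefore

$$
p(r_{s-1}\mid x)\,p(y_s\mid x_s)
=p(v_s\mid x)
=q(v_s\mid z)
=k_s\,q(r_s\mid z)
=k_s\,p(r_s\mid x), \tag{7}
$$

where the first equality is the independence of the two halves of $V_s$, and the third is (3).

Start from $p(r_{-1}\mid x)=1$, and use (7) to absorb the factors of the likelihood from left to right:

$$
p(y_{0:t}\mid x)=\prod_{s=0}^t p(y_s\mid x_s)=k_0k_1\cdots k_t\;p(r_t\mid x). \tag{8}
$$

The constant $k_0\cdots k_t$ does not depend on $x$, so multiplying by $p(x)$ and normalizing gives (5). Summing over $x_{0:t-1}$ gives the first equality in (6). The second follows because mutual information is the expected KL divergence of the posterior from the prior, and the two posteriors agree. ∎

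### 2.3 Counting the trajectories

Equation (8) also shows how much the original hypotheses ask of the model.

**Corollary 2.** *Under the hypotheses of Theorem 1, suppose that at each time distinct hidden states have distinct emission distributions. Then the number of trajectories $x_{0:t}$ of positive probability is at most the number of values of $Z_t$.*

**Proof.** At $s=t$, the proof above assigns a value $z$ to each such trajectory. Two trajectories with the same $z$ give the same distribution to $R_t$, and so by (8) to $Y_{0:t}$. Their emission distributions then agree at every time, so the trajectories coincide. ∎

With distinct emissions, then, a harmonium with $N$ binary hidden units can meet the hypotheses exactly only while there are at most $2^N$ possible trajectories. The hypotheses of Theorem 1 can nevertheless hold for all time. For example, let the hidden state be constant and equal to one of two Poisson rates, let $R_t$ be the running sum of the counts, and let $q$ be the true joint distribution of the rate and $V_t$.

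## 3. The alternative route through the Bayes filter

We recall the earlier proof in order to show what has been removed. Makin et al. (2016) first obtain $p(x_t\mid r_t)=p(x_t\mid v_t)$ from the static theorem, whose proof is in a separate paper. Assuming optimality at time $t-1$, they expand this posterior through the prediction and correction steps of the Bayes filter, and reassemble it with $y_{0:t-1}$ in place of $r_{t-1}$. This takes an eleven-line calculation with four appeals to the graphical model. A further marginalization identifies the two normalizers.

In Section 2.2, the last three equalities of (7) do the work of the static theorem, and the product (8) does the work of the filtering calculation. No transition probability appears, and there is a single normalization, at the end.

Our proof uses the fact that the theorem indexes the components of the data by trajectories. The earlier induction would also apply to a variant in which the states are Markov and the components are indexed by the current state, $p(v_s\mid x_s)=f(v_s\mid\phi(x_s))$. The same identity handles that variant. The last three equalities of (7) now give $p(x_s,v_s)=k_s\,p(x_s,r_s)$. Hence $k_0\,p(x_0,r_0)=p(x_0,y_0)$ and, by the Markov property,

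$$
k_s\,p(x_s,r_s)=p(y_s\mid x_s)\sum_{x_{s-1}}p(x_s\mid x_{s-1})\,p(x_{s-1},r_{s-1}).
$$

So $k_0\cdots k_s\,p(x_s,r_s)$ and $p(x_s,y_{0:s})$ have the same initial value and obey the same forward recursion. They are therefore equal, and normalizing gives (6). This is the original induction with its normalizers removed. It is not needed for the theorem as stated.

## 4. Conclusions

The optimality of the rEFH comes from two facts. Identifiability makes each true trajectory act on the network's input exactly as one of the model's latent states does. And given the trajectory, each new observation is independent of the old summary. Every update therefore preserves the likelihood of the trajectory up to a constant, and with it the posterior.

Like the original, the theorem concerns an exact fit between model and data. Corollary 2 shows that, with distinct emissions and an unbounded number of trajectories, a fixed finite model must eventually violate the hypotheses. It remains to determine how the quality of the filter depends on that of an approximate fit.

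## Appendix A. Correspondence with the original conditions

Makin et al. (2016) spell out the hypotheses of their theorem as four conditions in their Appendix A.

**Condition 1.** The input's distribution given the true trajectory, and its distribution given the model's latent state, belong to a common family. This is (4).

**Condition 2.** The model and data marginals agree. We need this only up to the time $t$ at which the conclusion is drawn.

**Condition 3.** The hidden variables have finitely many states. We assume the same.

**Condition 4.** The mixture is identifiable. We use this only to equate the weights of the two mixtures at hand. If identifiability holds only generically, the proof therefore applies outside the same exceptional set.

Their graphical model implies (1) and (2), and their summaries are sufficient statistics, which is (3). For the equality of posteriors they also assume that $X_t$ and $Z_t$ are independent given $V_t$. We do not need this, since the proof never uses a joint distribution for $X_t$ and $Z_t$. Their two conclusions are the two equalities in (6).

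## Appendix B. Details for general observations

Let $Y_s$ and $R_s$ take values in arbitrary measurable spaces, with $U_s$ measurable. Let $\mu_s$ and $\nu_s$ be their respective distributions under $p$. As reference measures, take $\mu_s$ for $Y_s$, $\nu_s$ for $R_s$, $\nu_{s-1}\otimes\mu_s$ for $V_s$, and $\mu_0\otimes\cdots\otimes\mu_t$ for $Y_{0:t}$.

Conditioning on an event of positive probability preserves absolute continuity, so the densities $p(y_s\mid x)$ and $p(r_s\mid x)$ exist. By conditional independence, their products are densities for $V_s$ and $Y_{0:t}$ given $x$, and averaging over $x$ gives the unconditional densities. Since $q$ and $p$ agree on $V_s$, and therefore on $R_s$, the densities $q(v_s)$ and $q(r_s)$ exist too. So do $q(v_s\mid z)$ and $q(r_s\mid z)$ whenever $q(z)>0$.

Fix one version of each density. Under $p$, almost surely, $q(V_s)$ and $q(R_s)$ are positive and finite, and each equality in (7) holds at the realized values. There are finitely many pairs $(s,x)$, so almost surely these statements all hold at once. The proof of Theorem 1 then applies unchanged, with "observations that can occur" meaning those outside this one null set.

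## References

A. Abdulsalam and J. G. Makin. Learning recurrent models with temporally local rules. arXiv:2310.13284, 2023.

R. R. Bahadur. Sufficiency and statistical decision functions. *Annals of Mathematical Statistics*, 25(3):423–462, 1954.

A. W. Blocker and X.-L. Meng. The potential and perils of preprocessing: Building new foundations. *Bernoulli*, 19(4):1176–1211, 2013.

R. A. Fisher. On the mathematical foundations of theoretical statistics. *Philosophical Transactions of the Royal Society of London A*, 222:309–368, 1922.

P. R. Halmos and L. J. Savage. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20(2):225–241, 1949.

J. G. Makin and P. N. Sabes. Sensory integration and density estimation. In *Advances in Neural Information Processing Systems 27*, pages 478–486, 2014.

J. G. Makin, B. K. Dichter, and P. N. Sabes. Learning to estimate dynamical state with probabilistic population codes. *PLoS Computational Biology*, 11(11):e1004554, 2015.

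J. G. Makin, B. K. Dichter, and P. N. Sabes. Recurrent exponential-family harmoniums without backprop-through-time. arXiv:1605.05799, 2016.

R. Viswanathan. A note on distributed estimation and sufficiency. *IEEE Transactions on Information Theory*, 39(5):1765–1767, 1993.

M. Welling, M. Rosen-Zvi, and G. E. Hinton. Exponential family harmoniums with an application to information retrieval. In *Advances in Neural Information Processing Systems 17*, 2004.

G. Xu and B. Chen. The sufficiency principle for decentralized data reduction. arXiv:1207.3265, 2012.
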